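# Minor First, Minor for Good: Depth and Perturbation Norm Make the Bias of Sharpness-Aware Minimization Permanent

Claude

*Autonomous unpublished manuscript*

## Abstract

Moon, Si and Yun (2026) found that $\ell_2$-SAM on a depth-2 linear diagonal network amplifies minor features early in training, yet ends in the same direction as gradient descent (GD). We determine how far this "major last" principle extends over depths $L\ge2$ and perturbation norms $\ell_p$, $1<p<\infty$. Below the initialization scale $\rho L^{-1/p}$, it holds if and only if $L=2$ and $p\le2$. At every depth $L\ge3$, we construct an open set of two-example datasets on which ordinary $\ell_2$-SAM drives the loss to zero while the major coefficient stays bounded. On these datasets the major feature is $\kappa$ times stronger than every other feature on every example, with $\kappa$ arbitrarily large, and GD converges to it. The result holds for the flow and for constant step sizes, and one example provably cannot produce it. At depth 2, every finite $p>2$ can extinguish major features in finite time; on a power-law example, the selected feature has rank $\Theta((\rho/\alpha)^p)$ at initialization scale $\alpha$. In the remaining region, we prove that vanishing loss implies directional convergence to a nonnegative $\ell_1$ max-margin solution on every dataset.

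## 1 Introduction

Sharpness-Aware Minimization (SAM; Foret et al., 2021) takes its gradient at a point displaced by a fixed distance $\rho$. In separable classification the weights diverge, so one may expect this displacement to affect the route but not the destination. Moon et al. (2026) support that picture for $\ell_2$-SAM on depth-2 linear diagonal networks. Minor features are amplified first, but if the loss vanishes and a limit direction exists, it is the $\ell_1$ max-margin direction. Their experiments show the same minor-to-major progression at depths 3 to 5 and on multi-example data.

We ask whether the major feature must come last, in the setting most favorable to it. Absorb the labels into the inputs $x_1,\dots,x_N\in\mathbb R^d$. Call feature $d$ **$\kappa$-dominant** if
$$0<x_{ni}\le x_{nd}/\kappa\qquad\text{for all }n\text{ and all }i<d .$$
Initialize every weight at $\alpha>0$. For any $\kappa>1$ and any depth $L\ge 2$, gradient flow (GF) then converges in direction to $\mathbf e_d$.

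Say that **major last holds** for $(L,p,\rho,\alpha)$ if some finite $\kappa$ has the following property: on every dataset where feature $d$ is $\kappa$-dominant, an $\ell_p$-SAM flow with vanishing loss has limit direction $\mathbf e_d$. This is much weaker than a max-margin theorem. It nevertheless fails just beyond the case that Moon et al. analyze.

**Theorem 1.1.** *Let $L\ge2$, $1<p<\infty$ and $r:=\rho L^{-1/p}$. If $\alpha>r$, major last holds. If $\alpha<r$, it holds if and only if $L=2$ and $p\le2$.*

| $\alpha<r$ | $1<p\le2$ | $2<p<\infty$ |
|---|---|---|
| $L=2$ | holds | fails with one example |
| $L\ge3$ | fails with two examples, never with one | fails with two examples |

Theorem 1.1 combines Proposition 2.1, Theorem 3.1, Proposition 3.3 and Theorem 4.2. The one-example statement for $L\ge3$ is Theorem 4.1.

### 1.1 Summary of Our Contributions

- **Depth 2, $p\le2$.** Vanishing loss implies convergence to a nonnegative $\ell_1$ max-margin direction (Theorem 3.1). This extends Theorem 4.2 of Moon et al. to $p<2$ and removes its assumptions of generic data and directional convergence.
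- **Depth 2, $p>2$.** On every single example with distinct positive entries, the limit direction is a nonconstant staircase in $\alpha$ (Theorem 3.2). For power-law examples we find the rank of the selected feature up to constants (Theorem 3.4).
- **Depth $L\ge3$.** Our main construction shows that SAM, including discrete $\ell_2$-SAM, can permanently discard an arbitrarily dominant feature (Theorem 4.2). Its normalized margin is then smaller than GD's by an arbitrarily large factor.

### 1.2 Related Work

**Implicit Bias of GD on Linear Diagonal Networks.** GD on these networks is associated with the $\ell_{2/L}$ margin problem, whose stationary points describe its limit directions (Gunasekar et al., 2018; Lyu and Li, 2020). Moroshko et al. (2020) study the role of initialization, and Gissin et al. (2020) show how depth magnifies an early lead between coordinates. Our deep construction uses this magnification. The difficulty is to make SAM give a lasting lead to a feature that is worse on every example.

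**Sharpness-Aware Minimization.** The closest work is Moon et al. (2026), whose model and time rescaling we adopt. They obtain minor limit directions for $\ell_\infty$-SAM, but only from initializations that already favor a minor coordinate. Our counterexamples initialize all coordinates equally. Andriushchenko and Flammarion (2022) and Clara et al. (2025) analyze variants of SAM on diagonal networks with squared loss.

Other failures of SAM are known. It need not converge to a minimizer (Si and Yun, 2023), and it can generalize worse than GD in convex problems (Schliserman et al., 2025). Park et al. (2025) show that it can stall where the perturbed gradient vanishes and the true gradient does not. A stall of this kind affects one coordinate in our construction, while the loss still tends to zero.

## 2 Preliminaries

**Notation.** Products $\odot$ and powers of vectors are coordinate-wise. We write $q=p/(p-1)$ and $(u)_+=\max(u,0)$.

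**Model, Data and Loss.** The parameters $\theta=(w^{(1)},\dots,w^{(L)})$ define the predictor $\beta=w^{(1)}\odot\cdots\odot w^{(L)}$. The loss is $\mathcal L=\frac1N\sum_n\log(1+e^{-m_n})$, with margins $m_n=\langle\beta,x_n\rangle$. A dataset is *positive* if all $x_{nj}>0$.

**Optimization Algorithms.** The $\ell_p$-SAM update is $\theta^+=\theta-\eta\nabla\mathcal L(\theta+\varepsilon)$, where $\varepsilon$ maximizes $\langle\varepsilon,\nabla\mathcal L(\theta)\rangle$ over $\|\varepsilon\|_p\le\rho$. Unless stated otherwise, every layer starts at $\alpha\mathbf 1$. The layers then remain equal to a common vector $w$, and $\beta=w^L$.

With $\varphi(u)=1/(1+e^u)$, put
$$\lambda(w)=\frac1N\sum_n\varphi(m_n),\qquad g(w)=\frac{\sum_n\varphi(m_n)x_n}{\sum_n\varphi(m_n)},\qquad G=\|g\odot w^{L-1}\|_q .$$
Thus $g$ is a convex combination of the examples. Each layer is perturbed to $\hat w=w-\delta$, where
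$$\delta_j=r\,\operatorname{sign}(g_jw_j^{L-1})\Big(\frac{|g_jw_j^{L-1}|}{G}\Big)^{q-1},\qquad \|\delta\|_p=r=\rho L^{-1/p}.\tag{1}$$
Hats denote evaluation at $\hat w$. The iterates are
$$w^+=w+h\,\hat g\odot\hat w^{L-1},\qquad h=\eta\lambda(\hat w)\in(0,\eta].\tag{2}$$

**Rescaled Flows.** As in Moon et al., we study the flow with equal layers and remove the positive scalar $\lambda(\hat w)$ by a change of time:
$$\dot w=\hat g\odot\hat w^{L-1}\qquad\text{on }\{G>0\}.\tag{3}$$
Our statements hold for every maximal solution of (3). Limits, including the limit direction of $\beta$, are taken at the end of its interval of existence.

On positive data we may assume $w\ge0$. For odd $L$, no coordinate decreases. For even $L$, the dynamics commute with coordinate sign changes, which preserve $\beta$, so we replace $w$ by $|w|$.

**The Baseline.** The next result covers large initialization and, with $\rho=0$, GF. It is proved in Appendix A.

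**Proposition 2.1.** *Let feature $d$ be $\kappa$-dominant. If $\alpha>r$ and $\kappa>(1-r/\alpha)^{2-L}$, the flow has vanishing loss and limit direction $\mathbf e_d$. The same holds for discrete GD if $L\ge3$, all entries are at most $1$, and $\kappa>(1+\eta/\alpha)^{L-1}$.*

## 3 SAM on Depth-2 Networks: The Euclidean Norm Is Critical

For a small positive weight, the perturbation (1) is proportional to $w_j^{1/(p-1)}$. When $p\le2$, this can shrink the weight but cannot bring it to zero while $G>0$. When $p>2$, it can do so in finite time.

### 3.1 Perturbations with $p\le2$

Equal layers force $\beta=w^2\ge0$, so the relevant margin problem is over nonnegative predictors. For $\pi$ in the probability simplex, let $\gamma(\pi)=\min_n\langle\pi,x_n\rangle$.

**Theorem 3.1.** *Let $L=2$ and $1<p\le2$. Take any dataset, not necessarily positive, and any $w(0)$ with positive entries. If the loss vanishes along the flow, then $\beta/\|\beta\|_1$ converges to a maximizer of $\gamma$.*

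The proof is in Appendix B.1. If feature $d$ is $\kappa$-dominant with $\kappa>1$, the unique maximizer is $\mathbf e_d$.

### 3.2 Perturbations with $p>2$

Moon et al. observe that the feature most amplified at finite time moves from minor to major as $\alpha$ grows. For $p>2$, such a progression appears in the limit direction itself.

**Theorem 3.2.** *Let $L=2$ and $2<p<\infty$. Take one example $\mu$ with $0<\mu_1<\dots<\mu_d$ and $d\ge2$. There are thresholds*
$$0<a_1\le\dots\le a_d\le r,\qquad a_1<a_d,\qquad a_{d+1}:=\infty,$$
*such that the loss vanishes along the flow exactly when $\alpha>a_1$, and the limit direction is $\mathbf e_j$ for $a_j<\alpha\le a_{j+1}$.*

Some steps may be empty, but every $\mu$ has an interval of scales that select a minor feature. Neither endpoint, $p=2$ or $p=\infty$, has such an interval; for $p=\infty$ this follows from Theorem 3.2 of Moon et al. The selected feature can also be arbitrarily weak.

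**Proposition 3.3.** *Let $L=2$, $2<p<\infty$, $\alpha<r$ and $k\ge(8r/\alpha)^p$. For all sufficiently small $\nu$, take any single example $\mu=(\mu_1,\dots,\mu_k,1)$ with $\mu_i\in[\nu/2,\nu]$. The loss vanishes along the flow, and the last weight is exactly zero after a finite time.*

For slowly decaying strengths, we can count the features that are lost.

**Theorem 3.4.** *Let $L=2$, $2<p<\infty$ and $b>1/q$. There are $c,C>0$, depending only on $p$ and $b$, with the following property. Take one example whose $j$-th largest entry is $j^{-b}$. If $K:=(r/\alpha)^p\ge1$ and $d\ge CK$, the loss vanishes and the flow selects a feature of rank between $cK$ and $CK$.*

Here $K$ is the number of initial coordinates that a perturbation of radius $\rho$ could erase from all layers. SAM permanently passes over about that many of the best features. These three results are proved in Appendices B.2–B.4.

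## 4 SAM on Deeper Networks: Permanent Selection of Minor Features

### 4.1 One Example Is Not Enough

**Theorem 4.1.** *Let $L\ge3$ and $1<p\le2$. On one positive example with $\mu_d>\max_{i<d}\mu_i$, a flow with vanishing loss has limit direction $\mathbf e_d$.*

The proof, in Appendix C.1, builds on the order-preservation property for $p=2$ in Appendix D.5 of Moon et al. It explains why the major feature eventually wins in their deep single-example experiments.

### 4.2 Two Examples Suffice

Let $d=k+1$, $\kappa\ge1$ and $\kappa\nu\le1/8$. Define $\mathcal D(\kappa,\nu)$ to be the family of $N$-example datasets satisfying two conditions:

- Every minor entry $x_{ni}$, $i\le k$, lies in $[\nu/2,\nu]$.
- Every example is either *clear*, with $x_{nd}\in[1/2,1]$, or *faint*, with $x_{nd}\in[\kappa\nu,2\kappa\nu]$. Both kinds occur.

Feature $d$ is $\kappa$-dominant throughout this family. Call a member *ordered* if some faint example is coordinate-wise at most every clear example. The ordered members contain a nonempty open set.

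**Theorem 4.2.** *Fix $L\ge3$, $1<p<\infty$, $\rho>0$, $0<\alpha\le r$, $N\ge2$ and $k\ge1$. If $L$ is even, assume $k\ge4^p(2r/\alpha)^{p(L-1)}$. For every $\kappa\ge1$ and $\epsilon>0$, there is $\nu_0>0$ such that the following hold for all $\nu\le\nu_0$ and every dataset in $\mathcal D(\kappa,\nu)$:*

*(a) The loss tends to zero, and $\limsup\beta_d/\|\beta\|_1\le\epsilon$.*

*(b) If the dataset is ordered, then $\beta_d$ stays bounded while $\|\beta\|_1\to\infty$.*

*Both statements hold for the flow and for the iterates with any step size $0<\eta\le r^{2-L}/2$.*

The proof is in Appendix C.2.

**Illustrative Example.** Take $L=3$, $p=2$, any $\alpha\le\rho/\sqrt3$, and
$$x_1=(\nu,\,1),\qquad x_2=(\nu,\,\kappa\nu),$$
with $\kappa$ large and then $\nu$ small. From the same initialization and with the same step size, GD converges in direction to $\mathbf e_2$ and SAM converges to $\mathbf e_1$.

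**Remark 4.3 (No approximate max-margin theorem).** Take $\epsilon=1/(2\kappa)$ and evaluate on a faint example. SAM's normalized margin has limit superior at most $2\nu$, whereas $\mathbf e_d$ has margin at least $\kappa\nu$. This holds under both $\ell_1$ and $\ell_{2/L}$ normalization, since $\|\beta\|_{2/L}\ge\|\beta\|_1$. Hence no positive fraction of GD's margin can be guaranteed for SAM at any depth $L\ge3$.

### 4.3 Understanding the Effect of SAM

The two kinds of example act at different times. At first, the clear example makes the major gradient so large that this coordinate receives almost the entire perturbation. Near $w_d=r$ we then have $\hat w_d\approx0$, so the major weight cannot get far past $r$. Meanwhile the minor weights grow to a negative power of $\nu$.

With one example and $p\le2$, the major weight would eventually be released and catch up. With two, its own growth fits the clear example, and it is then driven only at the faint strength $\kappa\nu$. At depth $L\ge3$, relative growth rates scale as strength times $w_j^{L-2}$. The minor features' lead now outweighs the factor $\kappa$.

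## 5 Conclusion

Among depths $L\ge2$ and norms $1<p<\infty$, the depth-2 Euclidean case lies at the corner of the region where "major last" holds from small initialization. One more layer, or any finite increase in $p$, can make the early preference for minor features permanent.

Our analysis assumes equal layers, and the deep construction uses a major feature whose strength varies widely between examples. Independent random initialization, and consequences for test error on natural distributions, remain open.

## Appendix A. The Baseline and a Core Lemma

### A.1 Proof of Proposition 2.1

Since $\alpha>r$, all coordinates increase, with
$$\dot w_d\ge\hat g_d(w_d-r)^{L-1},\qquad \dot w_i\le\kappa^{-1}\hat g_dw_i^{L-1}\quad(i<d).$$
Therefore
$$\int_\alpha^{w_i}u^{1-L}\,du\le\kappa^{-1}\int_\alpha^{w_d}(u-r)^{1-L}\,du.$$
For $L=2$, this gives $w_i=O(w_d^{1/\kappa})$. For $L\ge3$, the right side is at most $\kappa^{-1}(\alpha-r)^{2-L}/(L-2)<\int_\alpha^\infty u^{1-L}du$, so $w_i$ is bounded. If $w_d$ were bounded, the solution would be global with $\dot w_d$ bounded away from zero, a contradiction. Thus $w_d\to\infty$, and both conclusions follow.

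For GD, we use
$$xu^{L-1}e^{-xu^L}\le1\qquad(0<x\le1,\ u\ge0).\tag{4}$$
It gives $w_d^+-w_d\le\eta$, and so
$$\int_{w_i}^{w_i^+}u^{1-L}du\le h\hat g_i\le\frac{h\hat g_d}{\kappa}\le\frac{(1+\eta/\alpha)^{L-1}}{\kappa}\int_{w_d}^{w_d^+}u^{1-L}du.$$
Sum over the steps and conclude as before. ∎

### A.2 A Large Group of Features Cannot Be Suppressed

**Lemma A.1.** *Consider positive data and $\alpha\le r$. Let $B$ be a set of $k\ge(2\Lambda)^p(2r/\alpha)^{p(L-1)}$ features whose entries all lie in $[\nu/\Lambda,\nu]$. At every $w\ge0$ with $\sum_Bw_i\ge k\alpha$,*
$$\sum_{i\in B}\hat g_i\hat w_i^{L-1}\ge\frac{\nu k(\alpha/2)^{L-1}}{2\Lambda}.$$

*Proof.* Hölder's inequality gives $\sum_B\delta_i\le rk^{1-1/p}\le k\alpha/2$. By Jensen's inequality, $\sum_B(\hat w_i)_+^{L-1}\ge k(\alpha/2)^{L-1}$. On the other hand,
$$\sum_B(-\hat w_i)_+^{L-1}\le r^{L-2}\sum_B\delta_i\le r^{L-1}k^{1-1/p}\le\frac{k(\alpha/2)^{L-1}}{2\Lambda}.$$
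Now use $\nu/\Lambda\le\hat g_i\le\nu$. ∎

In particular, starting from $\alpha\mathbf 1$, the sum $\sum_Bw_i$ increases forever, at least at this rate.

## Appendix B. Depth-2 Networks: Proofs for Section 3

### B.1 Proof of Theorem 3.1

Let $R=\max|x_{nj}|$. Since $q\ge2$ and $|g_jw_j|\le G$, equation (1) gives $|\delta_j|\le rR|w_j|/G$. Hence every weight stays positive, and
$$\hat w_j=w_j\big(1+O(1/G)\big),\qquad \tfrac{d}{dt}\log\beta_j=2\hat g_j+O(1/G).\tag{5}$$
Vanishing loss forces all margins, and hence $\|\beta\|_1$, to diverge. Since $\|\dot w\|_\infty\le R(\|w\|_\infty+r)$, the solution exists for all $t\ge0$.

**Step 1: $G\to\infty$.** For nonempty $S\subseteq[d]$, let $\gamma_S$ be the maximum of $\gamma$ over probability vectors supported on $S$. Let $\gamma_0$ be the smallest positive value among these finitely many numbers.

Fix $M>0$. Eventually every margin exceeds $dRM^2$. The restriction of $\beta$ to $S=\{j:w_j\ge M\}$ then has positive margins, so $\gamma_S\ge\gamma_0$. As $g$ is a convex combination of examples, $\max_{j\in S}g_j\ge\gamma_S$. Thus $G\ge\gamma_0M$.

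**Step 2: An entropy inequality.** Put $a=(\min_n\hat m_n)_+$. Then
$$\sum_n\varphi(\hat m_n)\ge e^{-a}/2,\qquad \sum_n\varphi(\hat m_n)(\hat m_n-a)\le Ne^{-a-1},$$
so $\langle\hat g,\hat\beta\rangle\le a+N$. Let $P=\beta/\|\beta\|_1$. Eventually $\gamma(P)>0$, and (5) gives
$$\langle\hat g,P\rangle\le\gamma(P)+O(1/G+1/\|\beta\|_1).$$

Let $\Pi$ be the set of maximizers of $\gamma$, and let $\gamma^*>0$ be the maximum. We use the relative-entropy potential familiar from multiplicative weights (Freund and Schapire, 1999). For every $\pi\in\Pi$,
$$\tfrac d{dt}\mathrm{KL}(\pi\|P)=2\langle\hat g,P-\pi\rangle+O(1/G)\le-2(\gamma^*-\gamma(P))+E(t),\tag{6}$$
where $E=O(1/G+1/\|\beta\|_1)\to0$ does not depend on $\pi$.

**Step 3: The margin converges.** The integrated form of (6) also holds for $V(P)=\inf_{\pi\in\Pi}\mathrm{KL}(\pi\|P)$. For each $\zeta>0$, the set $\{V<\zeta\}$ contains a relative neighborhood of $\Pi$. By compactness, $\gamma^*-\gamma$ is bounded away from zero outside this set.

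At late times, $V$ therefore decreases at a fixed positive rate whenever $V\ge\zeta$. Hence $V\to0$, and Pinsker's inequality gives $\operatorname{dist}(P,\Pi)\to0$.

**Step 4: The direction converges.** Eventually $\frac d{dt}\log\|\beta\|_1\ge2\gamma(P)-o(1)\ge\gamma^*$. Also
$$\gamma(P)\|w\|_2^2\le\langle g,\beta\rangle\le G\sqrt d\,\|w\|_2 .$$
Both $\|\beta\|_1$ and $G$ thus grow at least exponentially, so $E$ is integrable. Choose times $t_l\to\infty$ with $P(t_l)\to\pi\in\Pi$. By (6),
$$\sup_{t\ge t_l}\mathrm{KL}(\pi\|P(t))\le \mathrm{KL}(\pi\|P(t_l))+\int_{t_l}^\infty E\longrightarrow0.$$
Thus $P(t)\to\pi$. ∎

### B.2 Proof of Theorem 3.2

**Step 1: A monotone system.** On one positive example,
$$\dot w_j=\mu_j\big(w_j-r(\mu_jw_j/G)^{q-1}\big).\tag{7}$$
Since $q<2$, the right side is negative for small $w_j>0$. A weight that reaches zero therefore stays there.

Put $\chi=2-q$ and $v_j=\mu_j^{1-q}w_j^\chi$. While $w_j>0$,
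$$\dot v_j=\chi\mu_j(v_j-v_*),\qquad v_*:=rG^{1-q}.\tag{8}$$
Continue $v_j$ through zero by this equation. It then stays negative, and $w_j=(\mu_j^{q-1}(v_j)_+)^{1/\chi}$ throughout. Since $q/\chi>1$, the function $v_*(v)$ is $C^1$ on $\{\max_jv_j>0\}$. It is nonincreasing in each coordinate. A solution can end in finite time only if $\liminf\max_jv_j=0$.

We use the Kamke–Müller comparison theorem (Smith, 1995, Chapter 3): if a $C^1$ field satisfies $F_j(v)\le F_j(v')$ whenever $v\le v'$ and $v_j=v_j'$, then its solutions preserve coordinate-wise order. This applies to (8). Increasing $\alpha$ therefore cannot decrease any weight or shorten the interval of existence.

**Step 2: The thresholds.** Let $S(\alpha)=\{j:\sup_tw_j(t)>r\}$. We have $\mu_j(w_j-r)\le\dot w_j\le\mu_jw_j$, so $w_j=\Theta(e^{\mu_jt})$ for $j\in S(\alpha)$. The other weights are bounded. Hence the loss vanishes exactly when $S(\alpha)\ne\varnothing$, and the limit direction is then $\mathbf e_{\max S(\alpha)}$.

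The set of $\alpha$ for which $S(\alpha)$ contains an index at least $j$ is upward closed by Step 1 and open by continuous dependence. It therefore equals $(a_j,\infty)$, with $a_1\le\dots\le a_d\le r$. Moreover, since $p>2$,
$$\tfrac12\tfrac d{dt}\|w\|_2^2=\sum_j\mu_jw_j^2-rG\le G(\|w\|_2-r).$$
This gives $a_1\ge r/\sqrt d>0$.

**Step 3: $a_1<a_d$.** Consider $\alpha=a_1$, where $S=\varnothing$. We must have $\min_jv_j\le v_*$ at all times. Otherwise every $v_j$ would increase and $v_*$ would decrease from that time on, giving exponential growth.

Initially $v_d$ is strictly smallest. While this remains true, $v_d\le v_*$, and for $i<d$,
$$\tfrac d{dt}(v_i-v_d)=\chi\mu_i(v_i-v_d)+\chi(\mu_d-\mu_i)(v_*-v_d)\ge\chi\mu_i(v_i-v_d).$$
So $v_d$ remains smallest, and these gaps grow at least exponentially.

If the solution is global, then $v_d$ becomes negative because each $v_i$ is bounded above. If it ends in finite time, the same follows from $\liminf\max_jv_j=0$. By continuous dependence, $v_d$ also becomes negative for $\alpha$ slightly above $a_1$. For those scales $d\notin S(\alpha)$, which proves $a_1<a_d$. ∎

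### B.3 Proof of Proposition 3.3

Lemma A.1, with $\Lambda=2$, shows that the sum of the minor weights grows at least linearly. The solution is therefore global and the loss vanishes.

Choose $\omega>0$ with $\alpha^p+\omega^q\alpha^{p-q}<r^p$. Since $p>q$, the function
$$f(u)=r\big(1+(\omega/u)^q\big)^{-1/p}-u$$
is positive on $(0,\alpha]$. It is of order $u^{q-1}$ at zero, so $T:=\int_0^\alpha du/f(u)<\infty$.

Take $\nu$ small enough that $T\le1/\nu$ and $e\alpha\nu k^{1/q}\le\omega$. On $[0,T]$, every minor weight is at most $e\alpha$, so $G^q\le w_d^q+\omega^q$. Equation (7) gives $\dot w_d\le-f(w_d)$ while $w_d>0$. Hence $w_d$ reaches zero by time $T$ and stays there. ∎

### B.4 Proof of Theorem 3.4

By Appendix B.2, the selected feature is the strongest one whose weight is unbounded.

**Upper bound.** Let $M=\lceil2^{p(b+2)}K\rceil$, and choose $C$ so that $2M\le CK$. Apply Lemma A.1 to ranks $M,\dots,2M-1$, with $\Lambda=2^b$. One of these weights is unbounded. Thus the loss vanishes and the selected rank is below $2M$.

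**Lower bound.** We argue by induction over $M=1,2,4,\dots$ that all ranks below $M$ have zero weight by time $M^b$. This is vacuous for $M=1$.

Assume it for $M$, and consider $t\in[M^b,(2M)^b]$. Every remaining weight is at most $A\alpha$, where $A=e^{2^b}$. Since $bq>1$,
$$G\le A\alpha\Big(\sum_{j\ge M}j^{-bq}\Big)^{1/q}\le C_1\alpha M^{1/q-b}.$$
A feature of rank in $[M,2M)$ has strength $\mu\ge(2M)^{-b}$. While its weight $w$ is positive, (7) gives
$$\frac d{dt}\Big(\frac w\alpha\Big)^\chi=\chi\mu\Big[\Big(\frac w\alpha\Big)^\chi-\frac r\alpha\Big(\frac{\mu\alpha}G\Big)^{q-1}\Big]\le-\chi\mu\big[c_1(K/M)^{1/p}-A\big].$$
Here $c_1$ and $C_1$ depend only on $p$ and $b$.

At the start of the interval, $(w/\alpha)^\chi\le A$. The interval's length times $\mu$ is at least $1-2^{-b}$. The weight therefore reaches zero if $M\le cK$ for a small enough $c$. The induction continues until $M>cK$, which proves the bound. ∎

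## Appendix C. Deeper Networks: Proofs for Section 4

### C.1 Proof of Theorem 4.1

The field is locally Lipschitz and its $j$-th component vanishes at $w_j=0$, so all weights stay positive. Put $z_j=\mu_jw_j^{L-2}$ and $u_j=\delta_j/w_j$. Then $\frac d{dt}\log w_j=z_j(1-u_j)^{L-1}$.

Fix $i<d$, and let $b=\log(\mu_d/\mu_i)>0$ and $X=\log(w_d/w_i)$. We have
$$Z:=\log\frac{z_d}{z_i}=b+(L-2)X,\qquad \log\frac{u_d}{u_i}=(q-1)\big(Z+(2-p)X\big).\tag{9}$$

**Step 1: $Z$ stays positive.** Initially $X=0$. There are three cases.

- If $p=2$, then $\dot X=0$ on $\{Z=0\}$. By uniqueness, this surface is never reached.
- If $p<2$ and $L$ is even, then $u_d<u_i$ on $\{Z=0\}$. Hence $\dot X>0$ there.
- If $p<2$ and $L$ is odd, consider $X=-b/(L-p)$. There $u_d=u_i$ and $Z>0$, so $\dot X\ge0$. The region $X\ge-b/(L-p)$ is thus forward invariant, and $Z>0$ on it.

**Step 2: $Z\to\infty$.** By Step 1, $z_d=\max_jz_j$. Vanishing loss therefore forces $w_d\to\infty$, and $u_d\le r/w_d\to0$. Since $X$ is bounded below, (9) also gives $u_i\to0$. Now
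$$\dot Z=(L-2)z_d\big[(1-u_d)^{L-1}-e^{-Z}(1-u_i)^{L-1}\big].$$
If $Z\ge b$, the bracket is at least $1-e^{-b}-o(1)$. If $Z<b$, then $X<0$, and (9) gives $u_i\ge u_d-(q-1)Zu_d$. In that case the bracket is at least $(1-u_d)^{L-1}(1-e^{-Z})-o(1)Z$.

Thus eventually $\dot Z\ge cz_d\min(Z,1)$ for some $c>0$. Also $\frac d{dt}\log w_d\le z_d$ eventually, so $\int z_d\,dt=\infty$. Hence $Z\to\infty$ and $w_i/w_d\to0$. ∎

### C.2 Proof of Theorem 4.2

Constants $c,C,C_0,C_1>0$ depend only on $L,p,\rho,\alpha,N,k$. Put
$$W=\max_{i\le k}w_i,\qquad W_1=\nu^{-1/(pL)}.$$
First choose $\vartheta\in(0,1)$ such that $\vartheta^L\le\epsilon$ and $\kappa\vartheta^{L-2}$ is below a small constant, as required in Step 4. Then take $\nu$ sufficiently small.

We treat the flow and the iterates together. For a function $F(w)$, let $DF$ denote its right derivative along the flow, or $(F(w^+)-F(w))/h$ for an iterate. A discrete step counts as time $h$. With the convention $w\ge0$,
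$$\hat g_j\hat w_j^{L-1}\le Dw_j\le\hat g_j|\hat w_j|^{L-1}.$$

Discrete increments satisfy
$$w_j^+-w_j\le C_0.\tag{10}$$
Indeed, if $|\hat w_j|\le r$, the increment is at most $\eta r^{L-1}$. Otherwise $\hat w_j>r$ and $\hat m_n\ge x_{nj}\hat w_j^L-dr^L$, so (4) bounds the increment by $\eta e^{dr^L}$.

We also note that a bounded trajectory with $W\ge\alpha$ runs for infinite time, because $G$ and $h$ are bounded away from zero along it.

**Step 1: A large minor weight leaves little time.** If $W\ge2r$, the largest minor coordinate has $\hat w_i\ge W/2$ and $\hat g_i\ge\nu/2$. Thus
$$DW\ge2^{-L}\nu W^{L-1}.\tag{11}$$
In particular, $W$ increases from then on. By (10), a discrete step has $W^+\le CW$. In either case, $D(W^{2-L})\le-c\nu$. From any state with $W\ge2r$, the total remaining time is therefore at most
$$\frac{C}{\nu W^{L-2}}.\tag{12}$$

**Step 2: The major weight stalls until $W\ge W_1$.** Consider states with $W\le W_1$ and $w_d\le2r$. Since $\nu W_1^L\le1$, all unperturbed margins lie in $[0,k+(2r)^L]$. Each example then has weight at least $c$ in $g$. A clear example exists, so $g_d\ge c$.

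For minor coordinates, $g_iw_i^{L-1}\le\xi:=\nu W_1^{L-1}$, and
$$\xi^q=\nu^{1+q/(pL)}=o(\nu).$$
If also $w_d\ge\alpha/2$, equation (1) yields
$$\delta_d=r\Big(1+\sum_{i\le k}\Big(\frac{g_iw_i^{L-1}}{g_dw_d^{L-1}}\Big)^q\Big)^{-1/p}\ge r-\omega,\qquad \delta_i\le C\xi^{q-1}\le\frac\alpha2,\tag{13}$$
where $\omega:=C_1\xi^q=o(\nu)$. We may assume $\omega\le r$.

Define the *early phase* as the initial stretch on which $W<W_1$ and $w_d<r+\omega$. We claim that it lasts for time at most $C/\nu$. By (12), it suffices to bound the part with $W<2r$. There $U=\sum_{i\le k}w_i$ is below $2rk$ and satisfies $DU\ge c\nu$:

- For even $L$, this is Lemma A.1 with $\Lambda=2$.
- For odd $L$, all weights are at least $\alpha$, so (13) gives $\hat w_i\ge\alpha/2$.

A final discrete step adds time at most $\eta$. This proves the claim, and also shows that $W\ge\alpha$ throughout the phase. The phase must therefore end.

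Next we show that, during the early phase,
$$D(w_d-r)_+\le(2\omega)^{L-1}.\tag{14}$$
If $w_d\ge r$, this follows from $0\le\hat w_d\le2\omega$ and $\hat g_d\le1$. If $w_d<r$, only a discrete step needs checking.

- If $w_d<r/2$, then $w_d^+\le r/2+\eta r^{L-1}\le r$.
- Otherwise put $s=r-w_d\in(0,r/2]$. By (13), $-s\le\hat w_d\le\omega$. Since $hs^{L-2}\le1$,
$$w_d^+-r\le-s+hs^{L-1}+h\omega^{L-1}\le h\omega^{L-1}.$$

Integrating or summing (14), up to and including the exit state, gives
$$(w_d-r)_+\le C\omega^{L-1}/\nu\le\omega/2.$$
The last inequality uses $L\ge3$ and $\omega=o(\nu)$. The early phase thus ends with
$$W\ge W_1,\qquad w_d\le2r.\tag{15}$$

**Step 3: A large major weight is driven only by faint examples.** Take $\nu$ small enough that $\vartheta W_1\ge\max(4r,2C_0)$. We claim that
$$Dw_d\le3\kappa\nu\,w_d^{L-1}\qquad\text{if }W\ge W_1\text{ and }w_d\ge\vartheta W/2.\tag{16}$$
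For ordered data, the last condition can be weakened to $w_d\ge\vartheta W_1/2$.

In both cases, $\hat w_d\ge w_d/2\ge\vartheta W_1/4$. For a clear example $n$ and a faint example $n'$,
$$\hat m_n-\hat m_{n'}\ge\tfrac14\hat w_d^L-k\nu W^L.$$
If $w_d\ge\vartheta W/2$, the subtracted term is at most $k\nu(4/\vartheta)^L\hat w_d^L\le\hat w_d^L/8$ for small $\nu$. For ordered data, take $n'$ to be the distinguished faint example. Since $\hat w_i^L\ge-r^L$, the subtracted term can then be replaced by $k\nu r^L$, which is again at most $\hat w_d^L/8$.

Moreover, $\hat m_{n'}\ge(\nu/2)(W/2)^L-k\nu r^L\ge0$. The weight of each clear example in $\hat g$ is therefore at most
$$\frac{\varphi(\hat m_n)}{\varphi(\hat m_{n'})}\le2\exp\!\big(-\tfrac18(\vartheta W_1/4)^L\big)\le\frac\nu N,$$
where the last inequality holds for small $\nu$ because $W_1^L=\nu^{-1/p}$. Hence $\hat g_d\le2\kappa\nu+\nu\le3\kappa\nu$. Together with $0\le\hat w_d\le w_d$, this proves the claim.

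**Step 4: The lead is permanent.** By (15), $w_d\le\vartheta W/2$ when the early phase ends. Choose $\vartheta$ so that $3\kappa\vartheta^{L-2}<2^{-L}$. Whenever $\vartheta W/2\le w_d\le\vartheta W$, equations (11) and (16) give
$$Dw_d\le3\kappa\nu\vartheta^{L-1}W^{L-1}<\vartheta\,DW.$$
A discrete step from $w_d<\vartheta W/2$ adds at most $C_0\le\vartheta W/2$. Thus $w_d\le\vartheta W$ forever.

If $W$ were bounded, the whole trajectory would be bounded and would run for infinite time, contradicting (12). So $W\to\infty$. Every margin is at least $\nu W^L/2$, so the loss vanishes. Also $\beta_d/\|\beta\|_1\le\vartheta^L\le\epsilon$ after the early phase. This proves (a).

For (b), suppose that $w_d$ exceeds $2\vartheta W_1$ at some point. Consider its first crossing of that level, and go back to the last preceding state with $w_d\le\vartheta W_1$. By (10), all states from there until the crossing satisfy $\vartheta W_1/2\le w_d\le2\vartheta W_1$. By the ordered form of (16) and the time bound (12), the total increase is at most
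$$3\kappa\nu(2\vartheta W_1)^{L-1}\cdot\frac{C}{\nu W_1^{L-2}}=3\cdot2^{L-1}C\kappa\vartheta^{L-2}\cdot\vartheta W_1.$$
For $\kappa\vartheta^{L-2}$ small enough, this is less than $\vartheta W_1$, a contradiction. Hence $\beta_d\le(2\vartheta W_1)^L$ for all time, while $\|\beta\|_1\ge W^L\to\infty$. ∎
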